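# The Price of No Search: Exact Rates for Parameter-Free Gradient Descent with and without Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free stepsize rules such as DoG, DoWG and Prodigy replace a stepsize search by a single run, and their guarantees lose a logarithmic factor to tuned gradient descent. We determine how much of this loss is necessary. Let $D$ be the unknown distance to the optimum, $r$ a lower estimate of it, and $\rho=D/r$. On $G$-Lipschitz convex problems, the best error that any stepsize rule can guarantee after $T\ge\log\rho$ steps is
$$\Theta\left(\frac{GD}{\sqrt T}\sqrt{\frac{\log\rho}{\log\log\rho}}\right).$$
More generally, we find the minimax rate of gradient descent with $m$ resets, up to absolute constants, for all $m$, $T$ and $\rho$. The lower bound allows randomization, function values, negative stepsizes and arbitrary outputs. The matching algorithm is universal. Once $T\gtrsim\log^2\rho$, it attains the rate of tuned gradient descent on unconstrained smooth and Hölder-smooth problems with no logarithmic factor.

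## 1 Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x),\tag{OPT}$$
where $f:\mathbb R^d\to\mathbb R$ is convex and $\mathcal X$ is closed and convex, possibly all of $\mathbb R^d$. Let $x_*$ be a minimizer and $f_*=f(x_*)$.

With a tuned stepsize, $T$ steps of gradient descent give error $O(GD/\sqrt T)$ when $f$ is $G$-Lipschitz and $O(LD^2/T)$ when $f$ is $L$-smooth, where $D=\|x_0-x_*\|$. Normalizing the gradients removes the need to know $G$ or $L$, but the stepsize still depends on $D$. A *parameter-free* method receives only a crude lower estimate $r$ of $D$, and its guarantee should depend weakly on $\rho=D/r$.

One way to build such a method is to search over stepsizes, resetting the optimization after each attempt. The bisection of Carmon and Hinder (2022) does this and loses a factor $\sqrt{\log\log(\rho T)}$. Khaled, Mishchenko and Jin (2023) argued that resets are costly, and asked for a method that is parameter-free, universal, free of search, and still a form of gradient descent. Their algorithm, DoWG, has these properties and loses a factor $\log\rho$. Later stepsize rules have reduced the power of this logarithm, but an exponential gap to bisection remains. This paper asks:

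> How close can a stepsize rule come to tuned gradient descent, and how much is each reset worth?

**Our contributions.** We answer both questions up to absolute constants. For $\rho\ge16$ and an integer $m\ge0$, define
$$\Lambda=\frac{\log\rho}{\log\log\rho},\qquad Q_m(\rho)=\min_{j\in\{1,\dots,m+1\}} j\,\Lambda^{1/j}.\tag{1}$$
Logarithms are natural unless a base is shown. Theorems 1 and 2 show that the minimax error of gradient descent with at most $m$ resets is
$$\Theta\left(GD\,\min\Big\{1,\sqrt{Q_m(\rho)/T}\Big\}\right).$$
This formula has three consequences.

- **No resets.** Every stepsize rule loses a factor of order $\sqrt{\log\rho/\log\log\rho}$, even with exact gradients and arbitrarily large $T$. Our algorithm loses no more.
- **A few resets.** For fixed $m$, the loss has order $\Lambda^{1/(2m+2)}$. A single reset already takes a square root of it.
- **Unlimited resets.** The loss has order $\sqrt{\log\log\rho}$. Reaching it requires, and is possible with, $\Theta(\log\log\rho)$ resets.

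Theorem 3 shows that the loss comes from nonsmoothness. For each fixed positive Hölder exponent, the same algorithm matches tuned gradient descent up to a constant after a burn-in.

| Method | Resets | Factor over $GD/\sqrt T$ | Factor over $LD^2/T$ |
|---|---|---|---|
| DoG (Ivgi et al., 2023)† | 0 | $\log\rho$ | $\log^2\rho$ |
| DoWG (Khaled et al., 2023)† | 0 | $\log\rho$ | $\log\rho$ |
| Prodigy, GD version (Mishchenko and Defazio, 2024) | 0 | $\sqrt{\log\rho}\,\log T$ | – |
| Bisection (Carmon and Hinder, 2022) | $O(\log\log(\rho T))$ | $\sqrt{\log\log(\rho T)}$ | double-logarithmic |
| **Algorithm 1** | 0 | $\sqrt{\log\rho/\log\log\rho}$ | $1$ if $T\gtrsim\log^2\rho$ |
| **Algorithm 1** | $m$ | $\sqrt{Q_m(\rho)}$ | $1$ if $T\gtrsim\log^2\rho$ |
| **Lower bound** | $m$ | $\sqrt{\min\{T,Q_m(\rho)\}}$ | – |

*Table 1: Loss relative to tuned gradient descent, up to constants. † Here $D$ is the diameter of a bounded domain. The unconstrained variants have further logarithmic factors.*

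## 2 Related Work

**Parameter-free stepsize rules.** DoG (Ivgi et al., 2023) and DoWG (Khaled et al., 2023) estimate $D$ by the distance travelled. D-Adaptation (Defazio and Mishchenko, 2023) and Prodigy (Mishchenko and Defazio, 2024) maintain a certified lower bound on it. Our algorithm deliberately overshoots its certified bound, by a factor that grows during the run. AdGD (Malitsky and Mishchenko, 2020) needs no tuning on smooth problems, but does not cover general Lipschitz ones.

**Search and side information.** We borrow three ideas from Carmon and Hinder (2022): certifying a stepsize by the distance it travels, bounding the error in terms of that distance, and increasing the number of trials geometrically. Our schedule of trials comes from the classical egg-dropping puzzle (see Boardman, 2004). The problem changes if $f_*$ or a target accuracy is given, since either supplies the missing scale (Hazan and Kakade, 2019; Nesterov, 2015). As in the work on DoWG, we assume neither.

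**Lower bounds for adaptivity.** Mishchenko and Defazio (2024) prove a lower bound for methods whose iterates grow at most exponentially. It applies only when $T=O(\log\rho)$, and they leave larger $T$ as an open problem. Theorem 1 resolves that problem for gradient descent, without a growth restriction.

Carmon and Hinder (2024) and Khaled and Jin (2024) prove lower bounds that rely on gradient noise. One of the former reduces adaptivity to noisy binary search over scales. We also reduce to a search over scales, but with exact gradients the difficulty has to come from the geometry. Our starting point is the maximum-of-coordinates function of Nemirovski and Yudin (1983).

**Lower bounds for stepsizes.** Recent sharp results concern predetermined schedules, for smooth problems (Jeong and Hong, 2026) and for the last iterate with an unknown horizon (Kornowski and Shamir, 2026). Our stepsizes may depend on everything observed.

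**Methods outside the gradient descent framework.** Coin betting with normalized gradients is parameter-free and universal up to logarithmic factors (Orabona and Pál, 2016; Orabona, 2023). Recent bundle-level and accelerated proximal methods adapt to smoothness and growth as well (Jiang et al., 2026; Kuruzov et al., 2026). These methods combine several gradients to form a step, and our lower bound does not apply to them.

## 3 Algorithms and theory

We first define the class of methods. We then state the lower bound, and finally give the algorithm that matches it. The proofs are in the supplementary material.

### 3.1 Baselines: gradient descent with resets

At each iterate $x_t$, an oracle returns $f(x_t)$ and one subgradient $g_t\in\partial f(x_t)$.

**Definition 1.** A *gradient descent method with $m$ resets* takes at most $T$ steps of the form
$$x_{t+1}=\Pi_{\mathcal X}\big(x_{s_t}-\eta_t\,g_{s_t}\big),\qquad s_t\in\{0,\dots,t\},\quad \eta_t\in\mathbb R,\tag{GD}$$
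and then outputs any point $\hat x\in\mathcal X$. The choices of $s_t$, $\eta_t$ and $\hat x$ may depend on all oracle answers so far and on internal randomness. Step $t$ is a *reset* if $s_t=s_{t'}$ for some $t'<t$. At most $m$ steps are resets.

The iterates form a tree, rooted at $x_0$, with at most $m+1$ leaves. When $m=0$ the tree is a path and the method is a *stepsize rule*. Examples are DoG, DoWG, AdaGrad-Norm, AdGD, and the gradient descent versions of D-Adaptation and Prodigy. Larger $m$ covers grid search, bisection, backtracking, rollback to checkpoints, and interleaved runs.

Our building block is the *normalized step of length $h$*,
$$x\leftarrow\Pi_{\mathcal X}\big(x-h\,g/\|g\|\big).\tag{NGD}$$
Its guarantees are naturally stated using
$$\omega(\delta)=\max_{\|y-x_*\|\le\delta}f(y)-f_*.$$
With $h=D/\sqrt T$, the best iterate has error at most $\omega(D/\sqrt T)$ (Nesterov, 2018; Grimmer, 2019).

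If $f$ is $G$-Lipschitz, then $\omega(\delta)\le G\delta$. For $\nu\in(0,1]$, call $f$ *$(L,\nu)$-smooth* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$. If this holds and $\mathcal X=\mathbb R^d$, then $\omega(\delta)\le L\delta^{1+\nu}$.

### 3.2 The lower bound

**Theorem 1 (Lower bound).** *Let $T\ge1$, $m\ge0$, $\rho\ge16$ and $r,G>0$, and let $\mathcal X=\mathbb R^{10T}$. Fix any gradient descent method with $m$ resets, which may know all of these parameters. There is a convex, piecewise linear, $G$-Lipschitz function $f$, with a deterministic subgradient oracle, such that $D=\operatorname{dist}(x_0,\arg\min f)$ lies in $[r,\rho r]$ and, with probability at least $1/2$,*
$$f(\hat x)-f_*\ \ge\ \frac{GD}{170}\,\min\left\{1,\sqrt{\frac{Q_m(\rho)}{T}}\right\}.$$

**Idea of the proof.** We construct $K$ functions whose distances to the optimum are geometrically spaced. To achieve error much smaller than $GD\sqrt{q/T}$, the method must identify the function. The construction has three properties.

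1. Comparing the true scale with a chosen scale costs about $T/q$ steps.
2. Unless the two scales agree, the comparison reveals only which is larger. This remains true with exact function values.
3. No gradient step, of any length or sign, lowers the scale of an iterate.

After an overshoot, the method must therefore abandon its current branch to learn anything more. It is playing the egg-dropping game with $K$ floors, $q$ drops and $m+1$ eggs.

**Scope.** Theorem 1 concerns the class in Definition 1. It does not cover momentum, dual averaging, coordinatewise stepsizes, or restarts from averaged points. As in the classical nonsmooth lower bounds, the oracle chooses which subgradient to return at a kink.

### 3.3 DropGD

Our algorithm is built from trials.

> **Trial$(R,n')$.** From the current point, take normalized steps of length $R/\sqrt{n'}$. The trial ends and *passes* as soon as an iterate satisfies $\|x-x_0\|>4R$. It ends and *fails* if $n'$ steps are taken without this happening.

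A pass will certify that $R<D$. The radii are chosen using the egg-drop numbers $B(p,j)=\sum_{i=0}^{j}\binom pi$, which satisfy
$$B(0,j)=B(p,0)=1,\qquad B(p,j)=B(p-1,j)+B(p-1,j-1)\quad(p,j\ge1).\tag{2}$$

> **Algorithm 1: DropGD**
>
> **Input:** $x_0\in\mathcal X$, estimate $r>0$, budget $T\ge6$, number of resets $m\ge0$.
>
> **Initialize:** $n=\lfloor T/6\rfloor$ and $a=r$.
>
> **Warm-up.** While fewer than $n$ steps have been taken in total, run Trial$(2a,n)$. If it passes, set $a\leftarrow2a$. If it fails, terminate.
>
> **Stages.** For $q=4,16,64,\dots$:
> 1. Set $\kappa=\sqrt q$, $p=q$ and $j=m+1$.
> 2. While $p\ge1$ and $j\ge1$:
>    - Set $R=a\,\kappa^{B(p-1,j-1)}$, run Trial$(R,\lceil n/q\rceil)$, and set $p\leftarrow p-1$.
>    - If the trial passed, set $a\leftarrow R$.
>    - If it failed, set $j\leftarrow j-1$, and return to $x_0$ if $p$ and $j$ are both still positive.
> 3. If some trial in this stage failed, take $n$ normalized steps of length $a\kappa/\sqrt n$ and terminate.
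>
> Also terminate when $T$ steps have been taken or a zero subgradient is returned.
>
> **Output:** the iterate $\hat x$ with the smallest function value.

At most one stage contains failures, so there are at most $m$ resets. Function values are used only to choose the output.

For $m=0$, DropGD is a stepsize rule. In stage $q$ it multiplies the radius by $\sqrt q$ after every pass. At the first failure, it shortens its steps and continues from where it is.

In the next two theorems, $D=\max\{r,\|x_0-x_*\|\}$ and $\rho=\max\{16,D/r\}$. The algorithm knows neither number.

**Nonsmooth analysis.** The first guarantee requires only convexity.

**Theorem 2 (DropGD, convex $f$).** *For every closed convex $\mathcal X$ and every subgradient oracle, the output of Algorithm 1 satisfies*
$$f(\hat x)-f_*\le\omega\left(D\min\left\{1,\ 240\sqrt{\frac{Q_m(\rho)}{T}}\right\}\right).$$
*In particular, for $G$-Lipschitz $f$ it matches Theorem 1 up to an absolute constant.*

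**Discussion of convergence rate.** Dividing the budget among $q$ trials costs a factor $\sqrt q$ in the error. Overestimating $D$ by a factor $\kappa$ costs a factor $\kappa$. These two costs do not multiply, because the final run receives a constant fraction of the whole budget. We can therefore take $\kappa=\sqrt q$ at no further cost.

Without resets, $q$ trials then cover a range of $q^{q/2}$, which reaches $\rho$ when $q\asymp\log\rho/\log\log\rho$. This improves on $\sqrt{\log\rho}$ without contradicting Mishchenko and Defazio (2024), because DropGD is not exponentially bounded in their sense.

**Smooth analysis.** For unconstrained $L$-smooth problems, Theorem 2 gives $O(LD^2Q_m(\rho)/T)$ at every budget. After a burn-in, the factor $Q_m(\rho)$ disappears.

**Theorem 3 (DropGD, smooth $f$).** *Let $\mathcal X=\mathbb R^d$, and let $f$ be convex and $(L,\nu)$-smooth with $\nu\in(0,1]$. If $n=\lfloor T/6\rfloor\ge(116\log_2\rho)^2$, then for every $m\ge0$,*
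$$f(\hat x)-f_*\le L\left(\frac{700\,D}{\nu\sqrt n}\right)^{1+\nu}.$$

**Universality.** DropGD is never told $G$, $L$ or $\nu$. With $m=0$, it is optimal among stepsize rules on Lipschitz problems and has error $O(LD^2/T)$ on smooth ones after the burn-in. We do not claim that the smooth rate is optimal within Definition 1: the benchmark there is gradient descent with a tuned constant stepsize. Like bisection, and unlike DoWG, DropGD takes the budget $T$ as an input. We leave the exact rate for an unknown budget open.

## References

- M. Boardman. The egg-drop numbers. *Mathematics Magazine*, 2004.
- Y. Carmon and O. Hinder. Making SGD parameter-free. *COLT*, 2022. arXiv:2205.02160.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024. arXiv:2402.10898.
- A. Defazio and K. Mishchenko. Learning-rate-free learning by D-Adaptation. *ICML*, 2023.
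- B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 2019.
- E. Hazan and S. Kakade. Revisiting the Polyak step size. arXiv:1905.00313, 2019.
- M. Ivgi, O. Hinder and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.
- Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.
- L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.
- A. Khaled, K. Mishchenko and C. Jin. DoWG unleashed: An efficient universal parameter-free gradient descent method. arXiv:2305.16284, 2023.
- G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
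- I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov. Universal restart-free proximal acceleration with upper and lower curvature adaptation. arXiv:2611.41731, 2026.
- Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.
- K. Mishchenko and A. Defazio. Prodigy: An expeditiously adaptive parameter-free learner. *ICML*, 2024. arXiv:2306.06101.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 2015.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- F. Orabona. Normalized gradients for all. arXiv:2308.05621, 2023.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

# Supplementary material

## 4 Algorithm-independent results

The first two facts are standard. For an iterate $x\in\mathcal X$ with subgradient $g\ne0$, write $v(x)=\langle g,x-x_*\rangle/\|g\|$.

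**Fact 1.** *We have $0\le v(x)\le\|x-x_*\|$ and $f(x)-f_*\le\omega(v(x))$.*

*Proof.* The bounds on $v(x)$ follow from convexity and Cauchy–Schwarz. The point $y=x_*+v(x)g/\|g\|$ satisfies $\langle g,y-x\rangle=0$. Hence $f(x)\le f(y)\le f_*+\omega(v(x))$. ∎

**Fact 2.** *Let $y_0,\dots,y_\tau$ be generated by normalized steps of length $h$, with subgradients $g_i$. For every $u\in\mathcal X$,*
$$\|y_\tau-u\|^2+2h\sum_{i<\tau}\frac{\langle g_i,y_i-u\rangle}{\|g_i\|}\le\|y_0-u\|^2+\tau h^2.$$

*Proof.* Projection is nonexpansive, so $\|y_{i+1}-u\|^2\le\|y_i-hg_i/\|g_i\|-u\|^2$. Expand the square and sum over $i$. ∎

The next lemma connects the egg-drop numbers to (1).

**Lemma 1.** *Let $\rho\ge16$ and $Q=Q_m(\rho)$, and let $q\ge1$ be an integer.*

*(a) If $q\ge4Q$, then $(\sqrt q)^{B(q,m+1)-1}\ge\rho$.*

*(b) If $q\le Q/44$ and $K=4B(q,m+1)$, then $K^{4K}\le\rho$.*

*Proof.* Put $y=\log\log\rho\ge1$. Then $\log\Lambda=y-\log y$ lies in $[y/2,y]$.

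(a) Let $j$ attain the minimum in (1), so that $q\ge4j\Lambda^{1/j}$. Then
$$B(q,m+1)-1\ge\binom qj\ge\Big(\frac qj\Big)^j\ge4^j\Lambda,\qquad \log\sqrt q\ge\frac{\log\Lambda}{2j}\ge\frac y{4j}.$$
Since $4^j\ge4j$, the product of these quantities is at least $\Lambda y=\log\rho$.

(b) Let $j=\min\{q,m+1\}$. Then $q\le j\Lambda^{1/j}/44$, and $44>16e$. The standard bound on binomial sums gives
$$B(q,m+1)=B(q,j)\le(eq/j)^j\le\Lambda/16.$$
Thus $K\le\Lambda/4$ and $4K\log K\le\Lambda y=\log\rho$. ∎

## 5 Proofs for DropGD

If a zero subgradient is returned, the output is optimal, so assume this does not happen. Let $\delta$ be the minimum of $v(x)$ over all iterates from which a step is taken. By Fact 1,
$$\delta\le D\qquad\text{and}\qquad f(\hat x)-f_*\le\omega(\delta).\tag{3}$$

**Lemma 2.** *Consider a completed call Trial$(R,n')$ in Algorithm 1, with iterates $y_0,\dots,y_\tau$.*

*(a) We have $\|y_0-x_0\|\le5R/2$, $\|y_i-x_0\|\le4R$ for $i<\tau$, and $\|y_\tau-x_0\|\le5R$.*

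*(b) For all $i\le\tau$, we have $\|y_i-x_*\|^2\le D^2+4R^2/3$.*

*(c) If the trial passes, then $R<D$. Consequently $a\le D$ throughout the algorithm.*

*(d) We have $\tau\delta\le12\sqrt{n'}\max\{D,R\}$.*

*Proof.* We use two properties of the algorithm. First, every trial has $R\ge2a$, so its radius is at least twice every radius passed earlier. Second, a failed trial is either the last trial or is followed by a return to $x_0$. The path from $x_0$ to $y_0$ therefore consists only of passed trials.

(a) We use induction over trials. Either $y_0=x_0$, or $y_0$ ends a passed trial of radius at most $R/2$. This gives the first bound. The second follows from the stopping rule, and the third holds because a step has length at most $R$.

(b) By Fact 2 with $u=x_*$ and by $v\ge0$, a trial of radius $R'$ increases the squared distance to $x_*$ by at most $R'^2$. The total increase along the path to $y_i$ is at most $R^2(1+\frac14+\frac1{16}+\cdots)=4R^2/3$.

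(c) A pass and (b) give
$$4R<\|y_\tau-x_0\|\le\|y_\tau-x_*\|+D\le2D+2R/\sqrt3,$$
so $R<D$.

(d) By (a),
$$\begin{aligned}\|y_0-x_*\|^2-\|y_\tau-x_*\|^2&=\|y_0-x_0\|^2-\|y_\tau-x_0\|^2+2\langle y_\tau-y_0,x_*-x_0\rangle\\&\le\tfrac{25}4R^2+15RD.\end{aligned}$$
Fact 2 now gives $2\tau\delta R/\sqrt{n'}\le\frac{29}4R^2+15RD$, which implies the claim. ∎

A failed warm-up trial has $\tau=n'=n$ and $R=2a\le2D$. By Lemma 2(d),
$$\text{if a warm-up trial fails, then }\delta\le24D/\sqrt n.\tag{4}$$
The warm-up takes fewer than $2n$ steps, so the budget $T$ never interrupts it.

### 5.1 Smooth case

The point of the proof is that smoothness makes trials with small radii short, so that their lengths can be summed as a geometric series.

*Proof of Theorem 3.* Put $\sigma=700D/(\nu\sqrt n)$. Suppose for contradiction that every iterate has error greater than $L\sigma^{1+\nu}$.

Consider a passed warm-up trial of radius $R<D$, with iterates $y_0,\dots,y_\tau$. Let $u$ minimize $f$ over the closed ball $\mathcal B$ of radius $5R$ around $x_0$. Set
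$$\theta=\frac R{2D}<\frac12,\qquad s=\min\{R,\ \sigma\theta^{1/(1+\nu)}\}.$$

Fix $i<\tau$ and let $\Delta=f(y_i)-f(u)$. Lemma 2 gives $\|y_i-x_0\|\le4R$ and $\|y_i-x_*\|\le2D$. Hence $y_i+\theta(x_*-y_i)\in\mathcal B$, and convexity gives
$$\Delta\ge\theta\,(f(y_i)-f_*)\ge\theta L\sigma^{1+\nu}\ge Ls^{1+\nu}.$$
The point $y_i-sg_i/\|g_i\|$ also lies in $\mathcal B$, so smoothness gives $\Delta\ge s\|g_i\|-Ls^{1+\nu}$. Adding the two inequalities yields $2\Delta\ge s\|g_i\|$. Therefore
$$\frac{\langle g_i,y_i-u\rangle}{\|g_i\|}\ge\frac{\Delta}{\|g_i\|}\ge\frac s2.$$

Apply Fact 2, using $\|y_0-u\|\le15R/2$. This gives $\tau sR/\sqrt n\le58R^2$, so
$$\tau\le58\sqrt n\,\max\Big\{1,\frac{2D}\sigma\theta^{\nu/(1+\nu)}\Big\}\le58\sqrt n\Big(1+\frac{2D}\sigma\theta^{\nu/2}\Big).$$

The passed warm-up radii are $2r,4r,\dots$, and all are below $D$. There are at most $\log_2\rho$ of them, and their values of $\theta^{\nu/2}$ sum to at most $\sum_{i\ge1}2^{-i\nu/2}\le3/\nu$. The passed warm-up trials thus have total length at most
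$$58\sqrt n\log_2\rho+\frac{348\sqrt n\,D}{\nu\sigma}\le\frac n2+\frac{348}{700}\,n<n.$$
The warm-up must therefore end with a failure. By (4), $\delta\le\sigma$. Then (3) gives $f(\hat x)-f_*\le L\sigma^{1+\nu}$, a contradiction. ∎

### 5.2 Nonsmooth case

*Proof of Theorem 2.* Let $Q=Q_m(\rho)$, and let $q_*$ be the smallest power of 4 with $q_*\ge4Q$. We will show that
$$\delta\le17D\sqrt{q_*/n}.\tag{5}$$
Since $q_*\le16Q$ and $n\ge T/12$, the theorem follows from (3) and (5).

Suppose that (5) is false. Since $\delta\le D$, we have $q_*<n$. Since $q_*\ge4$, (4) shows that no warm-up trial fails.

*Step 1: no stage beyond $q_*$ is entered.* Within a stage, consider the quantity $U=a\kappa^{B(p,j)}$. By (2), a pass leaves $U$ unchanged. A failure sets $U$ equal to the radius that failed. When the inner loop ends, $U=a\kappa$.

A stage completed without a failure therefore multiplies $a$ by $\kappa^{B(q,m+1)-1}$. For $q=q_*$, Lemma 1(a) would then give a passed radius of at least $r\rho\ge D$, contradicting Lemma 2(c). So every stage completed without a failure has $q\le q_*/4$, and every stage entered has $q\le q_*$.

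*Step 2: the budget is not exhausted.* For $q\le q_*$ we have $\lceil n/q\rceil\le2n/q$. By Lemma 2(c,d) and the negation of (5), each passed trial in stage $q$ has length
$$\tau\le\frac{12D\sqrt{2n/q}}{\delta}\le\frac n{\sqrt{q\,q_*}}.$$
A stage completed without a failure thus takes at most $n\sqrt{q/q_*}$ steps. All such stages together take at most $n(\frac12+\frac14+\cdots)=n$ steps.

There is at most one further stage. Its trials take at most $q\lceil n/q\rceil\le2n$ steps, and its final run takes $n$ steps. Including the warm-up, the total is less than $6n\le T$. The algorithm therefore completes the final run of some stage $q\le q_*$.

*Step 3: the last stage is accurate.* At the end of that stage, $U=a\kappa\le D\sqrt q$ is the radius of a failed trial.

- If $U\le D$, apply Lemma 2(d) to that trial, which has $\tau=n'\ge n/q$. This gives $\delta\le12D\sqrt{q/n}$.
- If $U>D$, consider the final run. It starts at the end of the last trial, whose radius is $a$ or $U$. Lemma 2(b) and Fact 2 give
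$$2\sqrt n\,U\delta\le D^2+\tfrac43U^2+U^2\le\tfrac{10}3U^2,$$
so $\delta\le\frac53D\sqrt{q/n}$.

In both cases (5) holds, which is a contradiction. ∎

## 6 Proof of the lower bound

Definition 1 is invariant under translating and rescaling the domain, and under rescaling the objective. We may therefore take $x_0=0$ and $G=1$, and choose $r$ freely. Coordinates not mentioned below do not affect the objective.

### 6.1 The hard functions

Fix an integer $q$ with $1\le q\le T$, and set
$$K=4B(q,m+1),\qquad\Gamma=K^4,\qquad b_k=\Gamma^k,\qquad N=\lceil4T/q\rceil,\qquad M=N+T,$$
$$\beta=\frac1{8\sqrt{NM}},\qquad\alpha=\beta N=\frac18\sqrt{\frac NM}.$$
We have $K\ge4(q+1)\ge8$ and $M/N\le1+q/4\le K$. It follows that
$$4\le N\le5T/q,\qquad\alpha\le1/8,\qquad\alpha\Gamma\ge8K.\tag{6}$$

Choose a basis $a_1,\dots,a_N,w_1,\dots,w_M$ of $\mathbb R^{N+M}$ with inner products
$$\langle a_i,a_{i'}\rangle=\mathbf 1\{i=i'\}-\frac1{2N},\qquad\langle w_j,w_{j'}\rangle=\mathbf 1\{j=j'\},\qquad\langle a_i,w_j\rangle=-\beta.$$
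To see that such a basis exists, consider the plane spanned by the normalized all-ones vectors of the two blocks. The prescribed Gram matrix acts on this plane as $\begin{pmatrix}1/2&-1/8\\-1/8&1\end{pmatrix}$, and on its orthogonal complement as the identity. All its eigenvalues are therefore at least $3/8$.

For $k\in\{1,\dots,K\}$ and $(z,\xi)\in\mathbb R^{N+M}\times\mathbb R$, define
$$f_k(z,\xi)=\max\Big\{\underbrace{\max_{i\le N}\ \langle a_i,z\rangle}_{\text{base}},\ \ \underbrace{\max_{j\le M,\ k\le l\le K}\Big(\frac lK\langle w_j,z\rangle-b_l\Big)}_{\text{trap}},\ \ \underbrace{\Big|\xi-\frac{b_k}2\Big|-b_k}_{\text{floor}}\Big\}.$$
This is a maximum of 1-Lipschitz affine pieces, in dimension $N+M+1\le10T$. Fix one ordering of all pieces of all the $f_k$. The oracle returns the function value and the gradient of the first maximal piece.

**Lemma 3.** *The minimum of $f_k$ is $-b_k$, and $D_k=\operatorname{dist}(0,\arg\min f_k)$ satisfies $\sqrt N\,b_k\le D_k\le2\sqrt N\,b_k$. Each point has error at most $b_k/4$ on $f_k$ for at most one value of $k$.*

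*Proof.* The floor gives $f_k\ge-b_k$. Equality holds at the point where $\langle a_i,z\rangle=-b_k$ for all $i$, $\langle w_j,z\rangle=0$ for all $j$, and $\xi=b_k/2$. By the eigenvalue bound, this point has squared norm at most $\frac83Nb_k^2+\frac14b_k^2\le4Nb_k^2$.

Conversely, every minimizer satisfies $\langle\sum_ia_i,z\rangle\le-Nb_k$. Since $\|\sum_ia_i\|^2=N/2$, this forces $\|z\|\ge\sqrt N\,b_k$.

Finally, error at most $b_k/4$ requires $\xi\in[b_k/4,3b_k/4]$, and these intervals are disjoint. ∎

### 6.2 What the oracle reveals

Write $z=-\sum_i\lambda_ia_i-\sum_j\mu_jw_j$, and let $\bar\lambda$ be the mean of the $\lambda_i$. Then
$$\langle a_i,z\rangle=-\lambda_i+\frac{\bar\lambda}2+\beta\sum_j\mu_j,\qquad\langle w_j,z\rangle=-\mu_j+\alpha\bar\lambda.\tag{7}$$

Call $z$ *reachable* if $(z,0)$ is obtained from the origin by at most $T$ steps, with arbitrary real stepsizes, each along the gradient of a maximal base or trap piece. Define its *height* and *level* by
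$$s(z)=\frac1N\Big(\sum_i\lambda_i-\min_i\lambda_i\Big),\qquad\ell(z)=\lfloor\log_\Gamma(4s(z))\rfloor,$$
with $\ell(z)=-\infty$ when $s(z)=0$. The next lemma shows in particular that the height is nonnegative.

**Lemma 4.** *The height, and hence the level, never decreases along such steps. At every reachable point, $\mu$ has a zero entry and at most one negative entry.*

*Proof.* By (7), a base step changes one smallest entry of $\lambda$ and nothing else. A trap step changes one smallest entry of $\mu$ and nothing else.

The number $Ns(z)$ is the largest sum of $N-1$ entries of $\lambda$. A base step leaves one maximizing set of $N-1$ entries untouched, so the height cannot decrease.

If $\mu$ has at most one negative entry, then all its entries other than a smallest one are nonnegative. A trap step therefore preserves this property. Since $M>T$, some entry of $\mu$ has never been changed. ∎

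Call a reachable point a *test* if $\mu=0$ and $\min_i\lambda_i\ge\bar\lambda/4>0$. At a test,
$$\bar\lambda/2\le s(z)\le\bar\lambda.\tag{8}$$

**Lemma 5.** *Let $z$ be reachable.*

*(a) The set of maximal pieces of $f_k$ at $(z,0)$ is the same for all $k<\ell(z)$, and it contains no floor piece.*

*(b) If $\mu=0$ and a trap or floor piece of $f_k$ is maximal at $(z,0)$, then $z$ is a test and $k\le\ell(z)$.*

*Proof.* Write $s=s(z)$, $A=\max_i\langle a_i,z\rangle$ and $W=\max_j\langle w_j,z\rangle$. At $(z,0)$,
$$\text{every trap or floor piece of $f_k$ is at most }\max\{W,0\}-b_k/2.\tag{9}$$

(a) We may assume $s>0$, since otherwise no $k$ is below $\ell(z)$. Put $u=-\min_j\mu_j$. Lemma 4 gives $u\ge0$ and $\sum_j\mu_j\ge-u$. We also have $\min_i\lambda_i=N(\bar\lambda-s)$ and, by (7), $\bar\lambda=(W-u)/\alpha$. Substituting into (7) gives
$$A\ge Ns-\Big(N-\frac12\Big)\frac{W-u}\alpha-\beta u\ge Ns-\Big(N-\frac12\Big)\frac W\alpha.$$

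If $W\le\alpha s/2$, then $A\ge Ns/2>\max\{W,0\}$. By (9), only base pieces are maximal, whatever $k$ is.

Now suppose $W>\alpha s/2$, and let $k<\ell(z)$. Then $4s\ge\Gamma b_k$, so (6) gives $W>Kb_k$. For every $l<k$,
$$\Big(\frac kKW-b_k\Big)-\Big(\frac lKW-b_l\Big)\ge\frac WK-b_k>0.$$
Thus the trap pieces of $f_1$ that are absent from $f_k$ are not maximal. Moreover, $\frac kKW-b_k>0$, whereas all floor pieces are negative at $\xi=0$. Hence $f_k$ and $f_1$ have the same maximal pieces, and none is a floor piece.

(b) Since $\mu=0$, equations (7) and (9) give
$$\frac{b_k}2\le\max\{\alpha\bar\lambda,0\}+\min_i\lambda_i-\frac{\bar\lambda}2.$$
If $\bar\lambda\le0$, the right side is at most $\bar\lambda/2\le0$, which is impossible. So $\bar\lambda>0$, and $\alpha\le1/8$ gives $\min_i\lambda_i\ge b_k/2+3\bar\lambda/8$. Thus $z$ is a test. By (8), $4s\ge2\bar\lambda\ge b_k$, so $\ell(z)\ge k$. ∎

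**Lemma 6.** *Consider a tree of iterates, rooted at the origin, built with at most $T$ steps along gradients of maximal base or trap pieces. Its tests have at most $q$ distinct levels.*

*Proof.* Let $z$ be a test of level $\ell$. By (8), every entry of $\lambda$ is at least
$$\bar\lambda/4\ge s(z)/4\ge\Gamma^\ell/16\ge\Gamma^{\ell-1}.$$
By Markov's inequality, at least $N/2$ entries are at most $2\bar\lambda\le4s(z)<\Gamma^{\ell+1}$.

Each base step writes one number into one entry of $\lambda$. Hence at least $N/2$ different steps wrote a number in $[\Gamma^{\ell-1},\Gamma^{\ell+1})$. Each number lies in at most two such intervals, so there are at most $2T/(N/2)\le q$ distinct levels. ∎

### 6.3 Reduction to egg dropping

**Lemma 7.** *A deterministic gradient descent method with $m$ resets achieves error at most $b_k/4$ on $f_k$ for fewer than $K/2$ values of $k$.*

*Proof.* We simulate the method on $f_k$, using $k$ only through comparisons with integers. Maintain the integer interval $I\subseteq\{1,\dots,K\}$ of indices consistent with the comparisons so far.

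When the method produces an iterate that is a test with $\ell(z)\in I$, compare $k$ with $\ell(z)$. If they are equal, end the simulation. Otherwise, shrink $I$ to the side containing $k$. While the simulation continues, $I$ thus excludes the level of every test processed so far.

*Step 1: the simulation is valid.* We claim that, after an iterate is processed, its oracle answer is the same for every index in $I$ and comes from a base or trap piece. We argue by induction on the iterates. The induction hypothesis shows that the new iterate is the same for all indices in $I$, and has the form $(z,0)$ with $z$ reachable. There are three cases.

- Suppose $\mu=0$ and $z$ is not a test. By Lemma 5(b), only base pieces are maximal, for every index.
- Suppose $z$ is a test. The interval $I$ lies entirely below or entirely above $\ell(z)$. In the first case, apply Lemma 5(a). In the second, Lemma 5(b) shows that only base pieces are maximal.
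- Suppose $\mu\ne0$. Let $z'$ be the first iterate on the path from the root to $z$ at which a trap gradient was returned. At $z'$ we have $\mu=0$, and the answer there is the same for all indices in $I$. By Lemma 5(b), $z'$ is a test and every index in $I$ is at most $\ell(z')$. Since $\ell(z')\notin I$, all these indices are strictly below $\ell(z')$. Lemma 4 gives $\ell(z')\le\ell(z)$, so Lemma 5(a) applies.

This proves the claim. In particular, each comparison is determined by the earlier outcomes. If no equality occurs, the outcomes also determine the output of the method.

*Step 2: the comparisons are limited.* The comparisons use distinct levels, so by Lemma 6 there are at most $q$ of them.

Call the outcome $k<\ell(z)$ an *overshoot*. After an overshoot at $z$, every later comparison occurs at an iterate of smaller level. By Lemma 4, that iterate is not a descendant of $z$. Since it was created later, it is not an ancestor of $z$ either.

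If any comparison followed $m+1$ overshoots, we would therefore have $m+2$ iterates, none an ancestor of another. This is impossible in a tree with at most $m+1$ leaves.

*Step 3: counting.* Consider comparison procedures that make at most $p$ comparisons, and make none after an equality or after $j$ overshoots. Let $F(p,j)$ be the largest number of complete outcome sequences of such a procedure. Then $F(0,j)=F(p,0)=1$, and splitting on the first outcome gives
$$F(p,j)\le1+F(p-1,j)+F(p-1,j-1).$$
By (2) and induction, $F(p,j)\le2B(p,j)-1$. Our simulation thus has fewer than $2B(q,m+1)=K/2$ outcome sequences.

A sequence that ends in equality corresponds to a single $k$. Every other sequence determines a single output, which by Lemma 3 succeeds for at most one $k$. ∎

### 6.4 Proof of Theorem 1

Write $Q=Q_m(\rho)$. We consider two cases.

*Case $Q\ge44$.* Use the construction above with $q=\min\{T,\lfloor Q/44\rfloor\}$ and $r=\sqrt N\,b_1$. By Lemmas 3 and 1(b), every $k$ satisfies
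$$1\le D_k/r\le2\Gamma^{K-1}\le K^{4K}\le\rho.$$
Apply Lemma 7 to each value of the method's random seed and average over $k$. For some $k$, with probability at least $1/2$, the error exceeds
$$\frac{b_k}4\ge\frac{D_k}{8\sqrt N}\ge\frac{D_k}{18}\sqrt{\frac qT}\ge\frac{D_k}{170}\min\Big\{1,\sqrt{\frac QT}\Big\}.$$
Here we used (6) and $q\ge\min\{T,Q/88\}$.

*Case $Q<44$.* A version of the classical construction suffices. For $\varsigma\in\{-1,1\}$, let
$$f^\varsigma(z,\xi)=\max\{z_1,\dots,z_{T+1},\ \varsigma\xi,\ -1\},$$
with ties broken in the listed order. Its minimum is $-1$, and its distance to the optimum is $D=\sqrt{T+2}$, which we take as $r$.

By induction, each iterate $x_t$ has $\xi=0$ and at most $t$ nonzero coordinates. Some $z_i$ is therefore zero, and the oracle returns the gradient of one of the first $T+1$ pieces. The oracle answers, and hence the output, do not depend on $\varsigma$.

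For one of the two signs, the output satisfies $\varsigma\xi\ge0$ with probability at least $1/2$. Its error is then at least
$$1=\frac D{\sqrt{T+2}}\ge\frac D{\sqrt{3T}}\ge\frac D{12}\sqrt{\frac QT}.$$
This completes the proof. ∎
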